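\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}{\underline{Lemma}}[section]
\newtheorem{corollary}{\underline{Corollary}}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Limits of CSI-Free Over-the-Air Federated Learning with Many Antennas:\\ An Additive Law and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning (AirFL) averages model updates through superposition in the channel. When no channel state information (CSI) is given, one can pay for pilots, rely on many receive antennas, or detect energies as in NCAirFL. This paper determines what the best combination achieves over Rayleigh block fading with coherence length $\ell$ and $M$ antennas. With arbitrary nonlinear encoders and unlimited feedback of pilot observations, averaging $n$ vectors from the unit ball of $\mathbb{R}^d$ to mean squared error $\epsilon^2$ in an overloaded network takes
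$\tilde\Theta\big(d\min\{1/((M+\ell)\epsilon^2),\,n/\sqrt{\ell(M+\ell)}\}\big)$
channel uses. Thus antennas and coherence only add at moderate accuracy, and antennas help only through a square root at high accuracy. The converse reproduces the channel output by measuring independent quantum states of small entropy. For $\epsilon\le1/(9n)$, the square-root law holds under arbitrary feedback, and therefore for entire training algorithms. We also find the exact pre-log of the computation capacity, which does not depend on $M$ and is attained with one pilot per active device.
\end{abstract}

\section{Introduction}
In federated learning (FL), a server repeatedly averages model updates computed by many devices \cite{mcmahan}. \emph{Over-the-air FL (AirFL)} lets the wireless channel form this average \cite{nazer,zhu}, with the promise that the radio resources per round do not depend on the number $n$ of devices. The promise presumes that the signals arrive aligned. Alignment by channel inversion needs channel state information (CSI) for every device in every coherence block.

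Two families of schemes avoid this expense: (\emph{i}) those that use many receive antennas, so that the fading averages out \cite{amiri,wei}; and (\emph{ii}) those that place the data in signal energies and apply a square-law detector \cite{goldenbaum,michelusi}. NCAirFL \cite{ncairfl,ncairflj} belongs to the second family, and attains the rate $\mathcal{O}(1/\sqrt{T})$ in $T$ rounds for smooth non-convex losses. However, the detection error in its convergence bound does not vanish as $n$ or the signal-to-noise ratio (SNR) grows. This error has recently been computed and optimized within specific classes of encoders \cite{dahl,chen}.

These results do not say whether a better code could remove the error, or whether the gains of antennas and of pilots could be multiplied. Converses for arbitrary encoders are available for non-fading Gaussian channels \cite{lee,jha} and for noiseless digital links \cite{braverman}. The classical theory of non-coherent block fading \cite{zhengtse} concerns the transmission of messages, and its converse does not give the cost of computing their sum.

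In this paper, we answer these questions for $M$ receive antennas and coherence blocks of $\ell$ symbols.
\begin{itemize}
\item \emph{Additive law.} At moderate accuracy, a channel use is worth one coordinate from each of about $M+\ell$ sampled devices. No encoder and no use of pilot feedback achieves more than this by over a polylogarithmic factor (Theorem~\ref{thm:main}).
\item \emph{Square-root law.} At high accuracy, this number drops to $\sqrt{\ell(M+\ell)}$, even if every channel output is fed back (Theorem~\ref{thm:fb}). Theorem~\ref{thm:main} locates the transition between the two laws for pilot feedback.
\item \emph{Exact pilot cost.} At high SNR, one pilot per active device is exactly pre-log optimal, for every $M$ (Theorem~\ref{thm:dof}).
\end{itemize}

The achievability schemes adapt known ideas \cite{zhu,wei,michelusi}. The main contributions are the converses. The first one is a quantum proof of a classical statement. It borrows the idea of random purification \cite{twz,pstw}, together with standard bounds on quantum Fisher information \cite{bc} and random access codes \cite{nayak}. The other two use auxiliary output distributions, as in \cite{lapidoth}.

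\section{System Model}\label{sec:model}
We first isolate the aggregation step of FL, and then describe the channel and the admissible protocols.

\subsection{Learning Protocol}
A set $[n]=\{1,\ldots,n\}$ of devices and a server solve
\begin{equation*}
\mathrm{(P0)}:\quad\mathop{\mathtt{Minimize}}_{\theta\in\mathbb{R}^d}\quad f(\theta)\triangleq\frac1n\sum_{i=1}^nf_i(\theta),
\end{equation*}
where only device $i$ knows $f_i$. In each round, device $i$ holds a gradient or model difference $a_i\in\mathbb{R}^d$, scaled so that $\|a_i\|\le1$. The server needs $\bar a=\frac1n\sum_ia_i$. A protocol has \emph{accuracy} $\epsilon$ if its output satisfies $\E\|\hat a-\bar a\|^2\le\epsilon^2$ for all such inputs.

\subsection{Communication Model}
In each coherence block, device $i$ sends $x_i\in\mathbb{C}^\ell$ from a single antenna, and the server receives
\begin{equation}\label{eq:channel}
Y=\sum_{i=1}^nx_ih_i^{\mathsf T}+Z\ \in\mathbb{C}^{\ell\times M}.
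\end{equation}
The entries of $h_i\in\mathbb{C}^M$ and $Z$ are i.i.d.\ $\CN(0,1)$, independently across devices and blocks. Path losses are compensated as in \cite{ncairfl}, and $|x_{i,t}|^2\le P$ with $P\ge1$. The fading can be learned only through $Y$; in particular, there is no reciprocity. A protocol occupies $N$ channel uses, that is, $N/\ell$ whole blocks, pilots included. Shared randomness and the downlink are free. We consider two classes.

\emph{Pilot feedback.} Each block starts with any number of pilot slots, possibly none, in which the inputs depend only on the shared randomness. The remaining inputs of device $i$ are arbitrary functions of $a_i$, of the shared randomness, and of all pilot outputs so far. This class contains all blind and non-coherent schemes without feedback, as well as any precoding or device selection based on uplink channel estimates.

\emph{Full feedback.} Every input of device $i$ is an arbitrary function of $a_i$, of the shared randomness, and of all earlier outputs at all antennas.

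Let $N_{\rm pil}(\epsilon)\ge N_{\rm full}(\epsilon)$ be the least $N$ for which accuracy $\epsilon$ is achievable in the two classes. Define
\begin{gather}
\Gamma=\sqrt{\ell(M+\ell)},\qquad\Lambda=\log(2ndMP/\epsilon),\nonumber\\
N_0(\epsilon)=d\,\min\left\{\frac{1}{(M+\ell)\epsilon^2},\ \frac n\Gamma\right\}.\label{eq:N0}
\end{gather}

\begin{assumption}[Overloaded Network]\label{as}
We have $d\ge\ell$, $n\ge\Gamma$, and $\epsilon^2\le10^{-4}/(M+\ell)$.
\end{assumption}

Up to a constant, the last two conditions say that $N_0(\epsilon)\ge d$, where $d$ is the cost of ideal analog aggregation.

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive absolute constants that may change from line to line. The notation $\tilde\Theta$ hides powers of $\Lambda$. A quantity is \emph{negligible} if it is at most $e^{-C'\Lambda}$, where $C'$ can be made as large as desired by enlarging the other constants.

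\section{Aggregation Schemes}\label{sec:schemes}
This section presents three schemes that together attain \eqref{eq:N0}. All use unit peak power. The final estimate is projected onto the unit ball, so failures of negligible probability can be ignored.

\emph{1) Energy detection.} Apply a shared uniformly random rotation to all $a_i$. Except with negligible probability, all entries then have magnitude at most $\tau=\sqrt{C\Lambda/d}$. For each coordinate $j$, every device sends two symbols with energies $(a_{i,j})^+/\tau$ and $(-a_{i,j})^+/\tau$. If $y\in\mathbb{C}^M$ is received in a slot with total transmitted energy $e$, then
\begin{equation}\label{eq:energy}
\|y\|^2/M-1\ \text{ has mean }e\text{ and variance }(e+1)^2/M.
\end{equation}
Since $e\le n$, one pass of at most $3d$ channel uses estimates $\bar a$ without bias and with total variance at most $C\Lambda/M$. Averaging over passes gives accuracy $\epsilon$ with $N\le C\Lambda d/(M\epsilon^2)$.

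The other two schemes are digital. They round each entry of $a_i$ to $\mathcal{O}(\Lambda)$ bits and recover, for each bit position, the integer sum of the devices' bits $b_i\in\{0,1\}$. Put $\ell'=\lfloor\ell/2\rfloor$.

\emph{2) Grouped pilots, for $M\ge\ell$.} For $\ell\ge2$, a block serves $\ell'$ groups of $s=\lceil\sqrt{M/\ell}\rceil$ devices each. In pilot slot $j$, all members of group $j$ send the symbol $1$. In each data slot, all $s\ell'$ devices send one bit. Let $y_j$ and $y$ be the outputs of pilot slot $j$ and of a data slot. Then $y_j^*y/M$ is an unbiased estimate of the bit sum of group $j$, with variance at most
\begin{equation*}
(s+1)(s\ell'+1)/M\le C.
\end{equation*}
Repeat the block $C\Lambda$ times, take a median of means, and round. This gives the exact sums except with negligible probability. For $\ell=1$, use one group of $s$ devices and \eqref{eq:energy}. The cost is $N\le C\Lambda^2nd/\sqrt{M\ell}$.

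\emph{3) Channel inversion, for $M<\ell$.} Use one antenna. Sample $k=\min\{n,\lceil C/\epsilon^2\rceil\}$ devices without replacement, which contributes a mean squared error of at most $\epsilon^2/C$. A block serves $\ell'$ of them, with orthogonal unit-modulus pilots of length $\ell'$. Given the pilot outputs, $h_i=\hat h_i+\tilde h_i$ with independent errors $\tilde h_i\sim\CN(0,1/(\ell'+1))$. Moreover, $|\hat h_i|\ge1/2$ with probability above $1/2$.

Over $J=\lceil C\Lambda\rceil$ blocks, device $i$ sends $b_i/(2\hat h_i)$ in the first block with $|\hat h_i|\ge1/2$, and is otherwise silent in the data slots. Except with negligible probability, every device finds such a block. Twice the sum of the $J$ outputs then equals $\sum_ib_i$ plus Gaussian noise of variance at most $4(J+1)$. Averaging $C\Lambda^2$ repetitions and rounding gives the exact sum except with negligible probability. The cost is $N\le C\Lambda^4kd/\ell$.

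Taking the better of the first two schemes when $M\ge\ell$, and the third otherwise, proves the following.

\begin{lemma}[Achievability]\label{lem:ach}
Under Assumption~\ref{as}, $N_{\rm pil}(\epsilon)\le C\Lambda^4N_0(\epsilon)$.
\end{lemma}

\section{Optimality Analysis}\label{sec:main}
We now show that these schemes, summarized in Table~\ref{tab}, cannot be improved by more than logarithmic factors.

\begin{table*}[t]
\centering
\caption{Optimal aggregation schemes under Assumption~\ref{as}, up to logarithmic factors}\label{tab}
\begin{tabular}{llll}
\hline
\textbf{Scheme}&\textbf{Channel Uses}&\textbf{Feedback}&\textbf{Optimal When}\\\hline
Energy detection&$d/(M\epsilon^2)$&None&$M\ge\ell$ and $n\epsilon^2\ge\sqrt{\ell/M}$\\
Grouped pilots&$nd/\sqrt{M\ell}$&None&$M\ge\ell$ and $n\epsilon^2\le\sqrt{\ell/M}$\\
Channel inversion&$d\min\{n,\epsilon^{-2}\}/\ell$&Pilot outputs&$M<\ell$\\\hline
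\end{tabular}
\end{table*}

\begin{theorem}[Cost of Aggregation]\label{thm:main}
Under Assumption~\ref{as},
\begin{equation*}
c\Lambda^{-4}N_0(\epsilon)\le N_{\rm pil}(\epsilon)\le C\Lambda^4N_0(\epsilon).
\end{equation*}
That is,
\begin{equation}\label{eq:main}
N_{\rm pil}(\epsilon)=\tilde\Theta\Bigg(\min\Bigg\{\underbrace{\frac{d}{(M+\ell)\epsilon^2}}_{\text{Additive law}},\ \underbrace{\frac{nd}{\sqrt{\ell(M+\ell)}}}_{\text{Square-root law}}\Bigg\}\Bigg).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The upper bound is Lemma~\ref{lem:ach}. The lower bound is proved in Appendix~\ref{app:main}.
\end{IEEEproof}

Up to logarithms, the optimal mean squared error decays as $d/((M+\ell)N)$ until $N$ reaches $nd/\Gamma$. It then falls abruptly to any inverse-polynomial level. Before this threshold, antennas and pilots are substitutes: using both is essentially no better than using the better one. Beyond it, they cooperate when $M>\ell$, through their geometric mean.

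For a round of $d$ channel uses and $n\gg\Gamma$, the error is of order $1/(M+\ell)$ up to logarithms. Hence the persistent detection error of NCAirFL is not an artifact of its dithering or its detector. For $\ell=1$, energy detection is optimal up to logarithms before the threshold. For $\ell\gg M$, it loses a factor $\ell/M$ to explicit channel estimation.

The next result removes the restriction on feedback at high accuracy.

\begin{theorem}[Full Feedback]\label{thm:fb}
Under Assumption~\ref{as}, if $\epsilon\le1/(9n)$, then
\begin{equation*}
c\Lambda^{-1}nd/\Gamma\le N_{\rm full}(\epsilon)\le C\Lambda^4nd/\Gamma.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
See Lemma~\ref{lem:ach} and Appendix~\ref{app:fb}.
\end{IEEEproof}

Since model broadcasts are a form of feedback, Theorem~\ref{thm:fb} applies to entire training algorithms, whatever their local computation and memory.

\begin{corollary}[Training]\label{cor}
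Let each $f_i$ be $1$-strongly convex and $L$-smooth, for a constant $L\ge1$, with $\|\nabla f_i(0)\|\le1$. Let $\theta^*$ solve (P0). Under the conditions of Theorem~\ref{thm:fb}, guaranteeing $\E\|\hat\theta-\theta^*\|^2\le\epsilon^2$ takes $\tilde\Theta(n/\Gamma)$ rounds of $d$ channel uses.
\end{corollary}
\begin{IEEEproof}
For the lower bound, take $f_i(\theta)=\frac12\|\theta-a_i\|^2$, so that $\theta^*=\bar a$. For the upper bound, note that $\|\theta^*\|\le1$ and that $\|\nabla f_i\|\le1+L$ on the unit ball. Run projected gradient descent on this ball with step $1/L$, aggregating gradients with root mean squared error $\epsilon/2$. After $t$ steps, the root mean squared distance to $\theta^*$ is at most $(1-1/L)^t+\epsilon/2$.
\end{IEEEproof}

Thus, when $n\gg\ell$, accurate training in polylogarithmically many rounds requires about $n^2/\ell$ antennas, and this number suffices.

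Finally, at high SNR we obtain the exact constant. Following \cite{nazer}, let the devices hold independent uniform messages in $\mathbb{F}_q^D$. Let $C_{\rm sum}(P)$ be the supremum, over primes $q$, of the rates $(D\log q)/N$ at which the server can recover their sum with vanishing error probability as $N\to\infty$.

\begin{theorem}[Exact Pre-Log]\label{thm:dof}
Fix any $n,M,\ell$, and let $m=\min\{n,\lfloor\ell/2\rfloor\}$. With either pilot feedback or full feedback,
\begin{equation*}
\lim_{P\to\infty}\frac{C_{\rm sum}(P)}{\log P}=\frac mn\left(1-\frac m\ell\right).
\end{equation*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:dof}.
\end{IEEEproof}

For $n\le\ell/2$, the pre-log is $1-n/\ell$. The loss of one symbol per device and block, which motivates CSI-free AirFL, is therefore unavoidable. By comparison, a non-coherent $n\times M$ point-to-point link has pre-log $m'(1-m'/\ell)$ with $m'=\min\{n,M,\lfloor\ell/2\rfloor\}$ \cite{zhengtse}. For computation with feedback, $M$ disappears from this minimum.

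\section{Conclusions}
This paper characterized, up to logarithmic factors, the cost of over-the-air aggregation without prior CSI under pilot feedback. The gain over single-antenna orthogonal access is $M+\ell$ at moderate accuracy and $\sqrt{\ell(M+\ell)}$ at high accuracy. The latter law and the exact pre-log persist under arbitrary feedback. We have not determined whether data-dependent feedback can improve on \eqref{eq:main} when $\epsilon>1/(9n)$. Correlated and non-Rayleigh fading are also left open.

\appendices
\section{Proof of the Converse in Theorem~\ref{thm:main}}\label{app:main}
The data enter \eqref{eq:channel} through a sum of local positive semidefinite (PSD) matrices. A classical description of one eigenvector takes about $\ell$ nats, whereas a quantum state on $\mathbb{C}^\ell$ has entropy at most $\log\ell$. We exploit this saving by reproducing $Y$ from quantum messages.

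Throughout, $G,G',G_j$ are independent matrices with i.i.d.\ $\CN(0,1)$ entries. We use two standard bounds. First, by the net argument of \cite[Sec.~4.6]{vershynin}, an $r\times s$ such matrix satisfies
\begin{equation}\label{eq:norm}
\Pr\{\|G\|>\sqrt s+C\sqrt r+Ct\}\le2e^{-t^2}.
\end{equation}
Second, let $A$ be a sum of independent PSD $\ell\times\ell$ matrices of norm at most $\lambda$, with $\E A\preceq\mu I$. The matrix Bernstein inequality \cite{tropp} gives
\begin{equation}\label{eq:bern}
\Pr\{\|A-\E A\|\ge t\}\le2\ell\,e^{-t^2/(2\lambda(\mu+t))}.
\end{equation}

\subsection{Estimating a Sum from Independent States}
A \emph{state} $\rho$ is a PSD matrix of unit trace, with entropy $H(\rho)=-\tr\rho\log\rho$. A \emph{measurement} is a PSD-matrix-valued measure $F$ of total mass $I$, and its outcome has law $\tr(F(\cdot)\rho)$. A measurement followed by randomized processing is again a measurement.

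For random states $\rho(\xi)$, the Holevo information is $H(\E\rho)-\E H(\rho)$. It bounds the mutual information between $\xi$ and the outcome of any measurement. If $\xi$ has independent coordinates $\xi_j$, and $\chi_j$ is the Holevo information of the states $\E[\rho|\xi_j]$, then strong subadditivity gives
\begin{equation}\label{eq:holevo}
\textstyle\sum_j\chi_j\le H(\E\rho).
\end{equation}
See \cite{watrous,nayak} for these facts.

\begin{lemma}\label{lem:states}
Let $\xi_g$, $g\in\U$, be independent and uniform on $\{\pm1\}^d$. Let $\rho_g(\xi_g)$ be finite-dimensional states with means $\bar\rho_g$. Any estimate $\hat v$ of $v=\sum_{g\in\U}\xi_g$ obtained by measuring $\bigotimes_g\rho_g(\xi_g)$ satisfies
\begin{equation*}
\textstyle\E\|\hat v-v\|^2\ge|\U|d-2\sum_{g\in\U}H(\bar\rho_g).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
We may take $\hat v$ to be the conditional mean, whose error is $|\U|d-\sum_j\E\hat v_j^2$. On the support of $\bar\rho_g$, let $L_{gj}$ be the Hermitian solution of
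\begin{equation*}
\tfrac12(L_{gj}\bar\rho_g+\bar\rho_gL_{gj})=\E[\xi_{gj}\rho_g(\xi_g)].
\end{equation*}
Taking traces gives $\tr\bar\rho_gL_{gj}=0$. Put $\bar\rho=\bigotimes_g\bar\rho_g$ and $L_j=\sum_gL_{gj}$, with each term acting on its own factor. Independence gives $\E[v_j\bigotimes_g\rho_g]=\frac12(L_j\bar\rho+\bar\rho L_j)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E\hat v_j^2=\E[\hat v_jv_j]&=\mathrm{Re}\int\hat v_j(y)\tr\big(F(dy)L_j\bar\rho\big)\\
&\le(\E\hat v_j^2)^{1/2}(\tr\bar\rho L_j^2)^{1/2}.
\end{align*}
The cross terms in $\tr\bar\rho L_j^2$ vanish, so $\E\hat v_j^2\le\sum_g\tr\bar\rho_gL_{gj}^2$.

Now measure $\rho_g(\xi_g)$ in an eigenbasis of $L_{gj}$, and let $\zeta$ be the resulting eigenvalue. Then $\E\zeta^2=\E[\xi_{gj}\zeta]=\tr\bar\rho_gL_{gj}^2$. The Cauchy--Schwarz and Pinsker inequalities give
\begin{equation*}
\tr\bar\rho_gL_{gj}^2\le\E\big(\E[\xi_{gj}|\zeta]\big)^2\le2I(\xi_{gj};\zeta).
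\end{equation*}
Apply Holevo's bound, sum over $j$ using \eqref{eq:holevo}, and sum over $g$.
\end{IEEEproof}

\subsection{A Measurement That Adds PSD Matrices}
For a PSD $\ell\times\ell$ matrix $D$, define the state
\begin{equation*}
\textstyle\varpi(D)=e^{-\tr D}\bigoplus_{j\ge0}D^{\otimes j}/j!.
\end{equation*}
Its index $j$ is Poisson with mean $\tr D$.

\begin{lemma}\label{lem:meas}
There is a measurement, not depending on the PSD matrices $D_g$, whose outcome on $\bigotimes_g\varpi(D_g)$ has the law of $B=D^{1/2}Q+G$. Here $D=\sum_gD_g$, and $Q$ is an independent Haar unitary $\ell\times\ell$ matrix.
\end{lemma}
\begin{IEEEproof}
Put $z=\tr(B^*D^{1/2}Q)$. Since $Q$ is invariant under scalar phases, the density of $B$ with respect to the law $\gamma$ of $G$ is
\begin{equation}\label{eq:dens}
e^{-\tr D}\,\E_Qe^{z+\bar z}=e^{-\tr D}\sum_{j\ge0}\frac{\E_Q|z|^{2j}}{(j!)^2}.
\end{equation}
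By Schur--Weyl duality \cite{fulton}, $X^{\otimes j}=\bigoplus_\mu\pi_\mu(X)\otimes I_{f_\mu}$ in a fixed orthonormal basis, for every $\ell\times\ell$ matrix $X$. The $\pi_\mu$ restrict to inequivalent irreducible representations of the unitary group, of dimensions $d_\mu$. Thus $(\tr XQ)^j=\sum_\mu f_\mu\tr(\pi_\mu(X)\pi_\mu(Q))$, and Schur orthogonality gives
\begin{equation*}
\E_Q|\tr XQ|^{2j}=\sum_\mu\frac{f_\mu^2}{d_\mu}\|\pi_\mu(X)\|_F^2=\tr\big(\Omega_j(XX^*)^{\otimes j}\big),
\end{equation*}
where $\Omega_j$ acts as the scalar $f_\mu/d_\mu$ on the $\mu$-th summand. Define
\begin{equation*}
F_j(B)=B^{\otimes j}\Omega_j(B^*)^{\otimes j}/j!\succeq0.
\end{equation*}
This operator commutes with permutations of the tensor factors. Taking $X=B^*D^{1/2}$ shows that $\tr(F_j(B)D^{\otimes j})=\E_Q|z|^{2j}/j!$.

Under $\gamma$ we have $z\sim\CN(0,\tr D)$, so the last expression integrates to $(\tr D)^j=\tr D^{\otimes j}$. The powers $D^{\otimes j}$, $D\succeq0$, span the permutation-invariant operators. Hence $\int F_j\,d\gamma=I$.

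The measurement reads the indices $j_g$ and then applies $F_j\,d\gamma$ with $j=\sum_gj_g$. By permutation invariance and the multinomial theorem, its outcome has density
\begin{equation*}
e^{-\tr D}\sum_{(j_g)}\frac{\tr\big(F_j\bigotimes_gD_g^{\otimes j_g}\big)}{\prod_gj_g!}=e^{-\tr D}\sum_j\frac{\tr(F_jD^{\otimes j})}{j!},
\end{equation*}
which is \eqref{eq:dens}.
\end{IEEEproof}

\subsection{Computing with Noisy Matrices}
Call $K+\kappa^{-1/2}G$ an \emph{observation of $K$ at precision $\kappa$}. Two operations can be performed without knowing $K$.

\emph{Splitting.} An observation at precision $\sum_j\kappa_j$ can be turned into independent observations at precisions $\kappa_j$, because their weighted mean is a sufficient statistic.

\emph{Noisy product.} Let $V$ be a known matrix, independent of $G$, with $\|V\|^2\le b\kappa$. The rows of $\kappa^{-1/2}GV$ are i.i.d.\ Gaussian with a known covariance that is at most $bI$. Multiplying the observation by $V$ and adding complementary noise therefore yields $KV+\sqrt b\,G'$.

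Below, to \emph{simulate} means to generate up to negligible total variation distance. A procedure may output anything when one of its norm conditions fails.

\begin{lemma}\label{lem:synth}
Let $K$ be Hermitian, of size at most $2\ell$, with $\|K\|\le1/2$. Let $u(z)$ be $1+z/4$ or $1-z^2/4$, and let $s\le M+2\ell$. From an observation of $K$ at precision $C\Lambda^3(s+\ell)$, one can simulate $s$ independent $\CN(0,u(K))$ vectors.
\end{lemma}
\begin{IEEEproof}
Let $J=\lceil C\Lambda\rceil$, $b=1/(4J)$, and $r(z)=b\sum_{j=0}^{J-1}z^{2j}$. On the closed unit disc, $|u-r-1|\le1/2$. Hence $\sqrt{u-r}=\sum_jw_jz^j$ is analytic there, with real coefficients $|w_j|\le2$. Draw $G$ with $s$ columns, set $V_J=w_JG$, and compute
\begin{equation*}
V_j=w_jG+KV_{j+1}+\sqrt b\,G_j,\qquad j=J-1,\ldots,0.
\end{equation*}
The columns of $V_0$ are i.i.d.\ Gaussian with covariance
\begin{equation*}
\Big(\sum_{j\le J}w_jK^j\Big)^2+r(K)=u(K)+\mathcal{O}(2^{-J}).
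\end{equation*}
Since $u(K)\succeq\frac34I$, the resulting total variation error is negligible.

Every $V_j$ has i.i.d.\ Gaussian columns with covariance at most $CI$. By \eqref{eq:norm}, $\|V_j\|^2\le C\Lambda(s+\ell)$ except with negligible probability. Each of the $J$ steps is then a noisy product that needs precision $C\Lambda(s+\ell)/b$. Splitting provides these observations.
\end{IEEEproof}

\subsection{Proof of the Lower Bound}
We may assume that $N\le nd$, so negligible errors remain negligible when summed over blocks.

\emph{Step 1: The inputs.} Put
\begin{equation*}
p=\frac1{80}\sqrt{\frac{\ell}{M+\ell}},\quad k=\min\Big\{n,\Big\lfloor\frac p{16\epsilon^2}\Big\rfloor\Big\},\quad\lambda=\frac{p}{C\Lambda}.
\end{equation*}
Assumption~\ref{as} gives $k\ge1$. Form $k$ \emph{parties} of $\lfloor n/k\rfloor$ devices. All devices in party $g$ hold $\xi_g/\sqrt d$, where the $\xi_g$ are independent and uniform on $\{\pm1\}^d$. Leftover devices hold $0$ and are counted in party 1.

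Since $\lfloor n/k\rfloor/n\ge1/(2k)$, a protocol of accuracy $\epsilon$ gives an estimate $\hat v\in[-k,k]^d$ of $v=\sum_g\xi_g$ with
\begin{equation}\label{eq:target}
\E\|\hat v-v\|^2\le4k^2d\epsilon^2\le pkd/4.
\end{equation}
Fix the randomness of the protocol so that \eqref{eq:target} still holds. Put each party in a \emph{hidden set} $\U$ independently with probability $p$. A simulator is given $\U$, the vectors $\xi_g$ for $g\notin\U$, and all pilot outputs.

The pilot outputs are independent of the data, and we condition on them. In each block, $S_g=\sum_{i\in\text{party }g}x_ix_i^*$ is then a function of $\xi_g$. Given the data, the blocks are independent. The columns of $Y$ are independent $\CN(0,\Sigma)$ vectors conditioned on their pilot entries, where $\Sigma=I+\sum_gS_g$.

Use the subscripts $\mathsf p$ and $\mathsf d$ for pilot and data slots. The matrix $\Sigma_{\mathsf{pp}}$ is known. By \eqref{eq:norm}, outside a negligible set of pilot outputs,
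\begin{equation}\label{eq:pilot}
\|\Sigma_{\mathsf{pp}}^{-1/2}Y_{\mathsf p}\|^2\le C\Lambda(M+\ell).
\end{equation}

\emph{Step 2: A reference covariance.} Fix a block. For $R\succ0$, let $A_g(R)$ be the matrix $R^{-1/2}S_gR^{-1/2}$ with its eigenvalues capped at $\lambda$. The map
\begin{equation*}
\textstyle R\mapsto I+\sum_gR^{1/2}\,\E[A_g(R)]\,R^{1/2}
\end{equation*}
is continuous and sends the compact convex set $\{I\preceq R\preceq(1+n\ell P)I\}$ into itself. By Brouwer's theorem, it has a fixed point $R$. This matrix depends neither on the realized data nor on $\U$. With $A_g=A_g(R)$,
\begin{equation}\label{eq:fixed}
\textstyle R^{-1}+\sum_g\E A_g=I.
\end{equation}
Let $A=\sum_{g\in\U}A_g$. By \eqref{eq:fixed} and \eqref{eq:bern}, except with negligible probability,
\begin{equation}\label{eq:good}
\textstyle\|A\|\le2p,\qquad R^{-1}+\sum_{g\notin\U}A_g\succeq I/2.
\end{equation}

The excess $E_g=R^{-1/2}S_gR^{-1/2}-A_g$ is PSD, with norm at most $n\ell P$ and rank $r_g\le\tr A_g/\lambda$. Round an $\ell\times r_g$ factor of $E_g$ to a grid. This gives a PSD matrix $\hat E_g$ at negligible distance from $E_g$, which takes one of at most $e^{C\Lambda\ell r_g}$ values.

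\emph{Step 3: The messages.} Let $\kappa=C\Lambda^3(M+\ell)$ and $\kappa'=C\Lambda^3\ell$, where the second constant is large compared with the first. Put $\beta=\kappa'/(8p)$. In each block, a hidden party sends the state $\varpi(\beta A_g)$ and the classical value $(r_g,\hat E_g)$, encoded in orthogonal basis states. Let $\rho_g(\xi_g)$ be the tensor product of these messages over the blocks.

To stay in finite dimension, move the mass of all sufficiently large indices $j$ to $j=0$. This changes outcome laws negligibly and does not increase $\E j$.

To bound the entropy, use $H(\rho)\le-\tr\rho\log\omega$, valid for any $\omega\succ0$ with $\tr\omega\le1$. For one block, let $\omega$ spread mass $(1-\frac1{2k})^2(2k)^{-j-r}$ uniformly over the subspace with index $j$ and rank $r$. That subspace has dimension at most $\ell^je^{C\Lambda\ell r}$. The mean message of party $g$ in this block therefore has entropy at most
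\begin{equation*}
\frac2k+C\Lambda\,\E[j+\ell r_g]\le\frac2k+C\Lambda\Big(\beta+\frac\ell\lambda\Big)\E\tr A_g.
\end{equation*}
By \eqref{eq:fixed}, $\sum_g\E\tr A_g\le\ell$. Subadditivity over the $N/\ell$ blocks now gives
\begin{equation}\label{eq:entropy}
\E_\U\sum_{g\in\U}H(\bar\rho_g)=p\sum_gH(\bar\rho_g)\le C\Lambda^4\ell N.
\end{equation}

\emph{Step 4: Simulating an observation of $A$.} Assume \eqref{eq:pilot} and \eqref{eq:good}. By Lemma~\ref{lem:meas}, the simulator obtains an observation at precision $\kappa'$ of $X=(A/(8p))^{1/2}Q$, where $\|X\|\le1/2$. Condition on the unknown $Q$. Splitting, and filling the diagonal blocks with noise, gives an observation at precision $\kappa'/2$ of
\begin{equation*}
K=\begin{bmatrix}0&X\\X^*&0\end{bmatrix}.
\end{equation*}
Let $\alpha^2=80p^2\kappa\le C\Lambda^3\ell$. Two noisy products give
\begin{equation*}
V_1=\alpha K+G_1/2,\qquad V_2=KV_1+G_2/2.
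\end{equation*}
By \eqref{eq:norm}, precision $C(\alpha^2+\Lambda\ell)$ suffices for both, except with negligible probability.

The columns of $V_2-\alpha K^2$ are i.i.d.\ $\CN(0,(I+K^2)/4)$. Add independent $\CN(0,I-K^2/4)$ columns from Lemma~\ref{lem:synth}. The result is $\alpha K^2+\sqrt{5/4}\,G$. The upper left block of $K^2$ is $A/(8p)$, so we have simulated an observation of $A$ at precision $\alpha^2/(80p^2)=\kappa$.

\emph{Step 5: Simulating the channel.} The simulator knows
\begin{equation*}
\Sigma_1=I+\sum_{g\notin\U}S_g+R^{1/2}\Big(\sum_{g\in\U}\hat E_g\Big)R^{1/2},
\end{equation*}
and $\Sigma_1\succeq R/2$ by \eqref{eq:good}. We have $\Sigma=\Sigma_1+R^{1/2}A'R^{1/2}$, where $A'=A+\sum_{g\in\U}(E_g-\hat E_g)$. Since $A'-A$ is negligible, Step 4 also simulates an observation of $A'$.

Write $\Sigma_1=LL^*$ with $L$ lower triangular, and put $O=L^{-1}R^{1/2}$, so that $\|O\|^2\le2$. Then
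\begin{equation*}
\tilde\Sigma\triangleq L^{-1}\Sigma(L^{-1})^*=I+K_0,\qquad K_0=OA'O^*,
\end{equation*}
and $\|K_0\|\le5p\le1/16$. Multiplying the observation by $O$ and $O^*$, and adding complementary noise, gives an observation of $K_0$ at precision $\kappa/4$.

It suffices to simulate $\tilde Y=L^{-1}Y$. Because the pilots come first, $\tilde Y_{\mathsf p}$ and $\tilde\Sigma_{\mathsf{pp}}$ are known. Let $\Pi$ project onto the data slots. Apply Lemma~\ref{lem:synth} to $4K_0-\Pi/4$ with $u(z)=1+z/4$. This gives a matrix $Y'$ with $M$ independent $\CN(0,\tilde\Sigma-\Pi/16)$ columns. Finally, form
\begin{equation}\label{eq:cond}
Y'_{\mathsf d}+(K_0)_{\mathsf{dp}}\tilde\Sigma_{\mathsf{pp}}^{-1}(\tilde Y_{\mathsf p}-Y'_{\mathsf p})+G/4.
\end{equation}
This takes one noisy product. By \eqref{eq:norm} and \eqref{eq:pilot}, precision $C\Lambda(M+\ell)$ suffices for it, except with negligible probability.

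The matrix \eqref{eq:cond} is Gaussian with mean $\tilde\Sigma_{\mathsf{dp}}\tilde\Sigma_{\mathsf{pp}}^{-1}\tilde Y_{\mathsf p}$. Its columns are independent with covariance $\tilde\Sigma_{\mathsf{dd}}-\tilde\Sigma_{\mathsf{dp}}\tilde\Sigma_{\mathsf{pp}}^{-1}\tilde\Sigma_{\mathsf{pd}}$. This is the conditional law of $\tilde Y_{\mathsf d}$.

\emph{Step 6: Conclusion.} Perform Steps 4 and 5 in every block, and run the decoder of the protocol. Given the side information of the simulator, this is one measurement on $\bigotimes_{g\in\U}\rho_g(\xi_g)$, and the hidden $\xi_g$ are still independent and uniform.

The joint law of the data and the estimate is at negligible distance from the true one, and the loss is at most $4k^2d$. By \eqref{eq:target}, the error of the simulator is thus at most $pkd/2$. Lemma~\ref{lem:states} and \eqref{eq:entropy} give
\begin{equation*}
pkd/2\ge pkd-C\Lambda^4\ell N.
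\end{equation*}
Since $p/\ell=1/(80\Gamma)$, we get $N\ge c\Lambda^{-4}kd/\Gamma$. The claim follows from $k\ge\min\{n,p/(32\epsilon^2)\}$ and $p/\Gamma=1/(80(M+\ell))$.\hfill$\blacksquare$

\section{Proof of the Converse in Theorem~\ref{thm:fb}}\label{app:fb}
Let the $a_i$ be independent and uniform on $[-d^{-1/2},d^{-1/2}]^d$. Fix the randomness of the protocol so that its average error is at most $\epsilon^2$. Write $a_{-i}$ for the other inputs and $\mathbf Y$ for all outputs. Given $a_{-i}$, the output estimates $a_i$ with mean squared error at most $n^2\epsilon^2$. The Gaussian maximum-entropy bound yields
\begin{equation}\label{eq:cut}
I(a_i;\mathbf Y|a_{-i})\ge d\log\frac{2}{\sqrt{2\pi e}\,n\epsilon}\ge d.
\end{equation}
We bound the sum of these terms block by block.

\emph{Densities under feedback.} Fix a block, the data, and the earlier outputs. Each $x_i$ is then a function of $Y$. Let $y_1,\ldots,y_M$ be the columns of $Y$, and let $\varphi(\cdot;\Sigma)$ be the $\CN(0,\Sigma)$ density. Integrating out the fading with $Y$ held fixed shows that $Y$ has density
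\begin{equation*}
\psi(Y)=\prod_j\varphi(y_j;\Sigma),\qquad\Sigma=I+S,\quad S=\sum_ix_ix_i^*.
\end{equation*}
The matrix $\Sigma$ is \emph{causal}: its leading $t\times t$ submatrix depends only on the first $t-1$ rows of $Y$.

For any causal positive definite matrices $\Sigma_j$, the product $\prod_j\varphi(y_j;\Sigma_j)$ is a probability density. Indeed, it can be sampled row by row as $y_j=L_jw_j$, with $L_j$ the Cholesky factor and $w_j$ standard Gaussian. The same holds after a fixed invertible combination of the columns with unit determinant. In particular, if $\Sigma=LL^*$, then $W=L^{-1}Y$ has i.i.d.\ $\CN(0,1)$ entries.

If $\psi_i$ is any density that does not depend on $a_i$, then
\begin{equation}\label{eq:dual}
I(a_i;Y|a_{-i},\text{earlier blocks})\le\E\log(\psi/\psi_i).
\end{equation}

\emph{Choice of $\psi_i$.} For a fixed $x\in\mathbb{C}^\ell$, let
\begin{equation*}
\textstyle\psi_i^x=\prod_j\varphi(y_j;\Sigma-x_ix_i^*+xx^*).
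\end{equation*}
Choose a net $\mathcal N$ of size at most $e^{C\Lambda\ell}$ such that every admissible $x_i$ has some $x\in\mathcal N$ with $\|x_ix_i^*-xx^*\|\le1/(2M\ell)$. Take
\begin{equation*}
\psi_i=\Big(1-\frac1{2n}\Big)\psi_i^0+\frac1{2n|\mathcal N|}\sum_{x\in\mathcal N}\psi_i^x.
\end{equation*}
Let $l_i=x_i^*\Sigma^{-1}x_i$, so that $\sum_il_i\le\ell$, and put $\lambda=\ell/(2\Gamma)\le1/2$. The next two bounds hold for each $Y$.

If $l_i\le\lambda$, the Sherman--Morrison formula gives
\begin{align*}
\log\frac\psi{\psi_i^0}&=M\log(1-l_i)+\frac{\|W^*L^{-1}x_i\|^2}{1-l_i}\\
&\le l_i\big[(1+2\lambda)\|W\|^2-M\big]^+.
\end{align*}
By \eqref{eq:norm}, the bracket has mean at most $C(\sqrt{M\ell}+\ell+\lambda M)\le C\Gamma$. These devices thus contribute at most $1+C\ell\Gamma$ to $\E\sum_i\log(\psi/\psi_i)$.

At most $\ell/\lambda=2\Gamma$ devices have $l_i>\lambda$. For each, the matching net point and $\Sigma\succeq I$ give
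\begin{equation*}
\log(\psi/\psi_i)\le\log(2n|\mathcal N|)+1+\|W\|_F^2/(M\ell).
\end{equation*}
These devices contribute at most $C\Lambda\ell\Gamma$ in expectation.

Summing \eqref{eq:dual} over devices and blocks, and using \eqref{eq:cut}, gives $nd\le C\Lambda\Gamma N$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:dof}}\label{app:dof}
Here the constants in $\mathcal{O}(\cdot)$ may depend on $n,M,\ell$.

\subsection{Converse}
Let $a_i$ now denote the messages. By Fano's inequality, $I(a_i;\mathbf Y|a_{-i})\ge(1-o(1))D\log q$. By \eqref{eq:dual}, it suffices to construct densities $\psi_i$ such that, in each block,
\begin{equation}\label{eq:goal}
\E\sum_i\log\frac\psi{\psi_i}\le m(\ell-m)\log P+\mathcal{O}(\sqrt{\log P}).
\end{equation}

Let $\Sigma'=\Sigma-x_ix_i^*$. Take $\psi_i$ to be a mixture of the densities
\begin{equation}\label{eq:ref}
\varphi\big(y_{j_0};\Sigma'+(\sigma-1)I\big)\prod_{j\ne j_0}\varphi(y_j-\gamma_jy_{j_0};\Sigma').
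\end{equation}
In the mixture, $j_0$ is uniform on $[M]$, and $\sigma$ and $r$ are uniform on the powers of two in $[1,4\ell P]$. Given $r$, each $\gamma_j$ is uniform on an $r^{-1/2}$-net of the unit disc with at most $9r$ points.

Put $\delta=(\log P)^{-1/2}$, which is at most $1/2$ for large $P$. For each $Y$, we select one component as follows.

The function $l_i(\sigma)=x_i^*(\sigma I+S)^{-1}x_i$ is nonincreasing and at most $\ell P/\sigma$. Let $\sigma_i\ge1$ be the least power of two with $l_i(\sigma_i)\le1-\delta$. Then
\begin{equation}\label{eq:sand}
\delta\Sigma\preceq\Sigma'+(\sigma_i-1)I\preceq\sigma_iI+S.
\end{equation}

Let $s=x_i^*\Sigma'^{-1}x_i$, so that $\det\Sigma=(1+s)\det\Sigma'$. Let $r$ be the least power of two with $r\ge1+s$. Write $\Sigma'^{-1/2}y_j=\alpha_je+w'_j$, where $e$ is a unit vector along $\Sigma'^{-1/2}x_i$ and $w'_j\perp e$. Then
\begin{equation*}
\sum_j\Big(\frac{|\alpha_j|^2}{1+s}+\|w_j'\|^2\Big)=\sum_jy_j^*\Sigma^{-1}y_j=\|W\|_F^2.
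\end{equation*}
Choose $j_0$ to maximize $|\alpha_j|$, and choose $\gamma_j$ within $r^{-1/2}$ of $\alpha_j/\alpha_{j_0}$, with $0/0=0$. It follows that
\begin{equation*}
\|\Sigma'^{-1/2}(y_j-\gamma_jy_{j_0})\|^2\le2\|W\|_F^2.
\end{equation*}

The negative logarithm of the weight of this component is at most $(M-1)\log(1+s)+\mathcal{O}(\log\log P)$. Its first term cancels the determinant ratios of the $M-1$ last factors in \eqref{eq:ref}. Using \eqref{eq:sand} for the first factor, we obtain
\begin{multline}\label{eq:point}
\log\frac\psi{\psi_i}\le\log\frac{\det(\sigma_iI+S)}{\det(I+S)}\\+(\delta^{-1}+2M)\|W\|_F^2+\mathcal{O}(\log\log P).
\end{multline}
The first term on the right equals
\begin{equation*}
\int_1^{\sigma_i}\Big(\ell-\sum_{i'}l_{i'}(\sigma)\Big)\frac{d\sigma}\sigma,
\end{equation*}
and the expression in parentheses lies in $[0,\ell]$. The range $\sigma>\sigma_i/2$ contributes at most $\ell\log2$. On the remaining range, $l_i(\sigma)>1-\delta$.

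Let $\nu(\sigma)\in\{0,\ldots,n\}$ count the devices with $l_i(\sigma)>1-\delta$. The sum of the integrals over $i$ is at most
\begin{multline*}
\mathcal{O}(1)+\int_1^{4\ell P}\nu\big(\ell-(1-\delta)\nu\big)\frac{d\sigma}\sigma\\
\le\mathcal{O}(1)+\big(m(\ell-m)+\delta n^2\big)\log P,
\end{multline*}
since $\nu(\ell-\nu)\le m(\ell-m)$. As $\E\|W\|_F^2=M\ell$, summing \eqref{eq:point} proves \eqref{eq:goal}.

\subsection{Achievability}
Assume $m\ge1$, use one antenna, and put $t=\log P$. For large $P$, choose a prime $q\ge n$ between $\sqrt P/(4t^3)$ and $\sqrt P/(2t^3)$.

A block serves $m$ devices. Each sends one pilot at full power, which yields $\hat h_i=h_i+\CN(0,1/P)$. In each data slot, a device with $|\hat h_i|\ge1/t$ sends $t^2w_i/\hat h_i$, where $w_i$ has real and imaginary parts in $\{0,\ldots,q-1\}$. This respects the power constraint.

With probability $1-\eta$, where $\eta\to0$ as $P\to\infty$, all $m$ devices transmit and the magnitudes of the noise samples in the block sum to less than $t^2/2$. Rounding then recovers all $2(\ell-m)$ sums in $\mathbb{F}_q$, whatever the inputs.

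Let the devices use a common linear code of relative distance $3\eta$. By the Gilbert--Varshamov bound, its rate can be taken to tend to one as $P\to\infty$. The sum of codewords is a codeword, so any $m$ devices can compute their sum reliably at $(1-o(1))(\ell-m)\log P$ nats per block.

To combine all $n$ devices, take the $n$ cyclic intervals of length $m$ in $[n]$ as groups. Assign to group $g$ a Vandermonde vector $u_g\in\mathbb{F}_q^m$, so that any $m$ of these vectors form a basis. Device $i$ belongs to $m$ groups. It expands each message segment $a_i\in\mathbb{F}_q^m$ as $a_i=\sum_{g\ni i}b_{ig}u_g$, and group $g$ computes $\sum_{i\in g}b_{ig}$. Since
\begin{equation*}
\textstyle\sum_ia_i=\sum_g\big(\sum_{i\in g}b_{ig}\big)u_g,
\end{equation*}
every $n$ group sums deliver $m$ complete sums. The resulting pre-log is $m(\ell-m)/(n\ell)$, and only pilot feedback is used.\hfill$\blacksquare$

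\begin{thebibliography}{99}
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{nazer} B.~Nazer and M.~Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{zhu} G.~Zhu, Y.~Wang, and K.~Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol.~19, 2020.
\bibitem{amiri} M.~M. Amiri, T.~M. Duman, D.~G\"und\"uz, S.~R. Kulkarni, and H.~V. Poor, ``Blind federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20, 2021.
\bibitem{wei} X.~Wei, C.~Shen, J.~Yang, and H.~V. Poor, ``Random orthogonalization for federated learning in massive MIMO systems,'' \emph{IEEE Trans. Wireless Commun.}, vol.~23, 2024.
\bibitem{goldenbaum} M.~Goldenbaum and S.~Sta\'nczak, ``On the channel estimation effort for analog computation over wireless multiple-access channels,'' \emph{IEEE Wireless Commun. Lett.}, vol.~3, 2014.
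\bibitem{michelusi} N.~Michelusi, ``Non-coherent over-the-air decentralized gradient descent,'' \emph{IEEE Trans. Signal Process.}, vol.~72, 2024.
\bibitem{ncairfl} H.~Wen, N.~Michelusi, O.~Simeone, and H.~Xing, ``NCAirFL: CSI-free over-the-air federated learning based on non-coherent detection,'' in \emph{Proc. IEEE ICC}, 2025, arXiv:2411.13000.
\bibitem{ncairflj} H.~Wen, N.~Michelusi, O.~Simeone, Y.~Yang, and H.~Xing, ``Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling,'' arXiv:2609.08312, 2026.
\bibitem{dahl} M.~Dahl, Z.~Chen, and E.~G. Larsson, ``A unified framework for unbiased non-coherent over-the-air computation,'' arXiv:2605.28453, 2026.
\bibitem{chen} H.~Chen and Z.~Bozorgasl, ``Resource-element energy difference for noncoherent over-the-air federated learning,'' arXiv:2605.07263, 2026.
\bibitem{lee} C.-Z. Lee, L.~P. Barnes, and A.~\"Ozg\"ur, ``Over-the-air statistical estimation,'' arXiv:2103.04014, 2021.
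\bibitem{jha} S.~Jha, ``Fundamental limits of distributed optimization over multiple access channel,'' arXiv:2310.03371, 2023.
\bibitem{braverman} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{Proc. ACM STOC}, 2016.
\bibitem{zhengtse} L.~Zheng and D.~N.~C. Tse, ``Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{twz} E.~Tang, J.~Wright, and M.~Zhandry, ``Conjugate queries can help,'' arXiv preprint, 2025.
\bibitem{pstw} A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright, ``Mixed state tomography reduces to pure state tomography,'' arXiv preprint, 2025.
\bibitem{bc} S.~L. Braunstein and C.~M. Caves, ``Statistical distance and the geometry of quantum states,'' \emph{Phys. Rev. Lett.}, vol.~72, 1994.
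\bibitem{nayak} A.~Nayak, ``Optimal lower bounds for quantum automata and random access codes,'' in \emph{Proc. IEEE FOCS}, 1999.
\bibitem{lapidoth} A.~Lapidoth and S.~M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{watrous} J.~Watrous, \emph{The Theory of Quantum Information}. Cambridge Univ. Press, 2018.
\bibitem{fulton} W.~Fulton and J.~Harris, \emph{Representation Theory: A First Course}. Springer, 1991.
\end{thebibliography}
\end{document}
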